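# On the Minimax Sample Complexity of Robust Bandit Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit multiple testing searches $K$ arms for those whose mean exceeds a baseline, while keeping the false discovery rate below $\delta$ at all times. Zhou and Liu studied this problem for sub-Gaussian rewards under Huber's $\varepsilon$-contamination. They reach true positive rate $1-\delta$ with $O(K\varepsilon^{-1}\log(K/\delta))$ samples, provided every positive arm has standardized gap above $14\sqrt\varepsilon$. We determine the minimax sample complexity up to absolute constants, for every $K$, every $\delta\le1/4$, every $\varepsilon<1/2$ and every gap $\Delta$. Above the identifiability limit $\Delta_*$, it is of order $K(1+N\log(1/\delta))$ for an explicit function $N$ of $\Delta$ and $\varepsilon$. As $\Delta$ decreases to $\Delta_*$, this function passes through four regimes, in one of which it grows only like $1/(\Delta-\Delta_*)$. The upper bound holds arm by arm, with no condition on the other gaps, and is attained without knowing $\Delta$. We also obtain matching bounds for rewards with a finite moment of any order $q>1$.

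## 1 Introduction

Suppose a laboratory screens $K$ compounds against a baseline and chooses each measurement in light of the earlier ones. It wants to find most of the effective compounds while controlling the false discovery rate (FDR). This is bandit multiple testing (Jamieson and Jain 2018; Xu, Wang, and Ramdas 2021).

Zhou and Liu allow each measurement to be corrupted with probability $\varepsilon$. Their Theorem 8 assumes $\varepsilon\le1/7$ and that each of the $k$ positive arms exceeds the baseline by more than $14\sigma\sqrt\varepsilon$, where $\sigma$ is the sub-Gaussian parameter. It bounds the number of samples by

$$4K\varepsilon^{-1}\log(4K/\delta^2)+4k\varepsilon^{-1}\log(4k/\delta^2)+4K\varepsilon^{-1}.\tag{1}$$

This leaves open whether the factor $\log K$ is needed, what smaller effects cost, and whether a few undetectable effects can delay the discovery of the others. This paper answers these questions with matching finite-sample bounds.

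### 1.1 Problem Statement

Arm $i\in[K]$ has reward distribution $\mathbb P_i$ with mean $\mu_i$. Except in Section 5, it is $\sigma$-sub-Gaussian:
$$\mathbb E_{X\sim\mathbb P_i}e^{s(X-\mu_i)}\le e^{\sigma^2s^2/2}\quad\text{for all }s\in\mathbb R.$$
In round $t$ the player selects an arm $A_t$ using the history $\mathcal F_{t-1}$. The observed reward $R_t$ has conditional law
$$(1-\varepsilon)\mathbb P_{A_t}+\varepsilon\mathbb Q_t .$$
Our upper bounds let $\mathbb Q_t$ depend arbitrarily on the history. Our lower bounds use one fixed contaminating law per arm, as in the model of Zhou and Liu.

The baseline $\mu_0$, the scale $\sigma$ and the level $\varepsilon\in[0,1/2)$ are known. Let $\Delta_i=(\mu_i-\mu_0)/\sigma$, $\mathcal H_1=\{i:\Delta_i>0\}$ and $\mathcal H_0=[K]\setminus\mathcal H_1$. By rescaling the rewards, we take $\mu_0=0$ and $\sigma=1$ from now on.

Let $T_i(t)$ count the pulls of arm $i$ up to round $t$. After round $t$ the player reports a set $\mathcal S_t\subseteq[K]$. Write $\mathrm{FDP}(\mathcal S)=|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)$. The first two definitions follow Jamieson and Jain (2018).

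**Definition 1 (FDR-$\delta$).** An algorithm is FDR-$\delta$ if $\mathbb E[\mathrm{FDP}(\mathcal S_t)]\le\delta$ on every instance and for every $t$.

**Definition 2 (TPR-$\delta,\tau$).** An algorithm is TPR-$\delta,\tau$ on an instance if its true positive rate $\mathbb E|\mathcal S_t\cap\mathcal H_1|/|\mathcal H_1|$ is at least $1-\delta$ for every $t\ge\tau$.

**Definition 3 (Minimax Sample Complexity).** For $\Delta>0$, consider all instances with exactly $k$ positive arms, each having $\Delta_i\ge\Delta$. Let $\tau_k^*(\Delta)$ be the least $\tau$ such that some FDR-$\delta$ algorithm is TPR-$\delta,\tau$ on all of them.

Our contributions are the following.

- We determine $\tau_k^*(\Delta)$ up to absolute constants for all $\varepsilon$ and $\Delta$, when $k\le(K+1)/2$ and $\delta\le1/4$ (Theorem 3). There is no factor $\log K$. Under the hypotheses of Zhou and Liu, our bound is always smaller than (1).
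- We describe the cost explicitly all the way down to the identifiability limit (Corollary 5). Near that limit, the usual inverse-square rate is not optimal.
- We remove the assumption on the smallest gap. A single algorithm finds each identifiable arm within the minimax time for that arm's own gap (Theorem 7).
- We prove matching bounds under a moment condition, including the case of infinite variance (Theorem 8).

Below, $c$ and $C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

### 1.2 Related Work

**Framework for Bandit Multiple Testing.** Without contamination and at fixed $\delta$, Jamieson and Jain (2018) obtain the order $K\Delta^{-2}$ up to iterated logarithms. Castro (2014) gives a corresponding lower bound. Xu, Wang, and Ramdas (2021) base FDR control on e-processes and self-consistent rejection sets, and we use their framework. Lin et al. (2026) give recent sample complexity bounds for adaptive data collection with e-values. The closest work is that of Zhou and Liu, who combine this framework with the robust supermartingales of Wang and Ramdas (2023).

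Our sampling rule descends from distilled sensing (Haupt, Castro, and Nowak 2011) and sequential thresholding (Malloy and Nowak 2014). Sloped boundaries that limit the time spent on intermediate alternatives go back to Anderson (1960).

**Robust Statistics.** The contamination model is due to Huber (1964). For sub-Gaussian distributions, the unavoidable bias has order $\varepsilon\sqrt{\log(1/\varepsilon)}$ (Diakonikolas et al. 2018; Mukherjee et al. 2021). Such estimation bounds suggest a cost of $\Delta^{-2}$ per arm once $\Delta$ is a large multiple of the bias. They do not determine the cost closer to it.

Clipped likelihood ratios are optimal for neighborhoods of two given distributions (Huber 1965). Saha and Ramdas (2024, 2026) develop sequential robust tests, including asymptotically instance-optimal ones on finite alphabets. Vallinayagam, Pensia, and Jog (2026) show by a three-point example that robust sample complexity can be very sensitive to $\varepsilon$.

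For convex hypotheses, the theory of Le Cam (1986) and Goldenshluger, Juditsky, and Nemirovski (2015) reduces testing to a minimum Hellinger distance. The two-sided form of our Proposition 2 comes from that theory. Our task is to evaluate the resulting complexity for the contaminated sub-Gaussian class. Influence functions obtained by convex duality, and mirror-symmetric hard pairs, appear for moment classes in van Parys and Zwart (2026). Our extremal two-point distribution comes from the inequality of Kearns and Saul (1998).

## 2 Algorithm

### 2.1 False Discovery Rate Control

**Self-consistency controls FDR.** We use the following property behind the e-BH procedure.

**Proposition 1** (Wang and Ramdas 2022)**.** *Let $E_1,\dots,E_K\ge0$ satisfy $\mathbb EE_i\le1$ for $i\in\mathcal H_0$. If a random set $\mathcal S$ satisfies $E_i\ge K/(\delta|\mathcal S|)$ for all $i\in\mathcal S$, then $\mathbb E[\mathrm{FDP}(\mathcal S)]\le\delta$.*

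Indeed, $\mathrm{FDP}(\mathcal S)\le(\delta/K)\sum_{i\in\mathcal H_0}E_i$.

**The complexity function.** For $p\in(0,1)$ define
$$\ell(p)=\log\frac{1-p}{p},\qquad L(p)=\sqrt{\frac{2\ell(p)}{1-2p}},\qquad D(p)=2pL(p),$$
with $L(1/2)=2$ and $D(0)=0$. The Kearns–Saul inequality states that $L(p)(\xi-p)$ is $1$-sub-Gaussian when $\xi\sim\mathrm{Bern}(p)$; see Berend and Kontorovich (2013) for a proof.

Since $D^2=8\ell/(e^{2\ell}-1)$, the map $D$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Put
$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad\Delta_*=D(\eta).$$
As $\varepsilon\to0$, we have $\Delta_*\sim2\varepsilon\sqrt{2\log(1/\varepsilon)}$.

For $\Delta>\Delta_*$, let $p=D^{-1}(\Delta)$, $\ell=\ell(p)$ and $L=L(p)$. Set
$$\gamma=(1-\varepsilon)p-\varepsilon,\qquad a=\min\Big\{L,\ \operatorname{arcosh}\Big(1+\frac{\gamma L^2}{p^2}\Big)\Big\},\qquad V=p+\frac{a^2}{L^4}.$$
Note that $\gamma=(1-\varepsilon)(p-\eta)\in(0,p]$. The complexity function and the budget per arm are
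$$N(\Delta)=\frac{V}{\log\frac1{1-\gamma^2}},\qquad B(\Delta,\delta)=1+10N(\Delta)\log\frac e{\delta^2}.\tag{2}$$

**Robust Test Martingale.** Let $\lambda=(1-2p)L$, $\varphi(x)=e^{-x}-1+x$ and $[y]_b=\max\{-b,\min\{y,b\}\}$. Define the influence function $\psi$ by
$$G(y)=\frac{\varphi(\lambda(y+L))}{\varphi(\lambda L)}-1,\qquad\psi(y)=\left[\frac{G([y]_L)-G(-[y]_L)}2\right]_1.\tag{3}$$
At $p=1/2$ we use the limit $G(y)=(1+y/L)^2-1$.

Let $I=1/(20N(\Delta))$. Let $\theta=\gamma/(6V)$ if $p\le1/10$, and $\theta=\operatorname{artanh}\gamma$ otherwise. For each arm define
$$W_{i,t}=\theta\sum_{s\le t:\,A_s=i}\psi(R_s-\Delta/2),\qquad E_{i,t}=e^{W_{i,t}+IT_i(t)},\qquad F_{i,t}=e^{-W_{i,t}+IT_i(t)}.$$

**Proposition 2.** *Under any sampling rule, $(E_{i,t})_{t\ge0}$ is a supermartingale if $\Delta_i\le0$, and $(F_{i,t})_{t\ge0}$ is a supermartingale if $\Delta_i\ge\Delta$. Both are nonnegative and start at $1$.*

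The proof is in Appendix A. Its main step shows that a null distribution can give $\psi$ a second moment much larger than $V$ only by making the mean of $\psi$ correspondingly more negative.

### 2.2 Sampling Strategies

**Elimination Strategy.** The process $F_i$ is used to discard arms, and $E_i$ to certify them. Their product is determined by the number of pulls. Hence an arm that has survived for a long time must have a large e-value, whatever its distribution.

> **Algorithm 1: Elimination at a target gap.**
>
> **Input:** $\Delta>\Delta_*$ and $\delta$. **Initialize:** $\mathcal C=[K]$.
>
> For sweeps $n=1,2,\dots$:
> 1. Pull every arm in $\mathcal C$ once.
> 2. Remove from $\mathcal C$ each arm whose current value of $F_i$ is at least $1/\delta$.
> 3. If $\mathcal C=\emptyset$ or $|\mathcal C|\ge K\delta^{-2}e^{-2nI}$, stop and return $\mathcal C$.
>
> Report $\mathcal S_t=\emptyset$ before stopping, and the returned set from then on.

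**Doubling Strategy.** A standard doubling scheme removes the input $\Delta$.

> **Algorithm 2: Elimination with unknown gaps.**
>
> **Input:** levels $\delta_1,\delta_2,\dots$
>
> For stages $j=1,2,\dots$:
> 1. Let $\Delta^{(j)}=\min\{\Delta>\Delta_*:B(\Delta,\delta_j)\le2^j\}$.
> 2. Run Algorithm 1 on fresh samples with input $(\Delta^{(j)},\delta_j)$. If no such $\Delta$ exists, the stage returns $\emptyset$.
> 3. Make arbitrary pulls until the stage has lasted exactly $2^jK$ rounds.
>
> Report the set returned by the last completed stage, initially $\emptyset$.

The minimum is attained whenever the set is nonempty, because $N$ is continuous and $N\ge(1-\gamma^2)/\gamma\to\infty$ as $\Delta\downarrow\Delta_*$. Once the parameters are computed, both algorithms need $O(1)$ amortized time per pull and $O(K)$ memory.

## 3 Theoretical Guarantees

The proofs for this section are in Appendix B.

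**Theorem 3 (Minimax Sample Complexity).** *Let $K\ge1$ and $0\le\varepsilon<1/2$.*

*(i) Let $\Delta>\Delta_*$ and $\delta\in(0,1)$. On every instance and every sample path, Algorithm 1 stops within $KB(\Delta,\delta)$ pulls. It satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$. Each arm with $\Delta_i\ge\Delta$ is returned with probability at least $1-\delta$.*

*(ii) Let $\delta\le1/4$ and $1\le k\le(K+1)/2$. For every $\Delta>\Delta_*$,*
$$c\,K\Big(1+N(\Delta)\log\frac1\delta\Big)\ \le\ \tau_k^*(\Delta)\ \le\ K\Big(1+10N(\Delta)\log\frac e{\delta^2}\Big).$$
*For $0<\Delta\le\Delta_*$, we have $\tau^*_k(\Delta)=\infty$.*

**Remark 4.** For $0<\varepsilon\le1/7$ and $\Delta=14\sqrt\varepsilon$, Appendix B shows that $N(\Delta)\le0.4/\varepsilon$. Under the hypotheses of Zhou and Liu, Algorithm 1 therefore uses at most
$$K+4K\varepsilon^{-1}\log(e/\delta^2)$$
samples. This is smaller than (1) for all parameter values, and it holds with probability one.

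**Corollary 5 (Four Regimes).** *Let $0<\varepsilon\le1/7$, $\rho=\log(1/\varepsilon)$ and $g=\Delta-\Delta_*\in(0,1]$. Under the conditions of Theorem 3(ii), $\tau_k^*(\Delta)\asymp KN(\Delta)\log(1/\delta)$, where*
$$N(\Delta)\asymp\begin{cases}\dfrac1{g^2},&\varepsilon^2e^{\sqrt\rho}\le g\le1,\\[2ex]\dfrac{\log^2(1+g\sqrt\rho/\varepsilon^2)}{\rho\,g^2},&\varepsilon^2\rho^{-1/2}\le g\le\varepsilon^2e^{\sqrt\rho},\\[2ex]\dfrac1{\varepsilon^2\sqrt\rho\;g},&\varepsilon^3\rho^{3/2}\le g\le\varepsilon^2\rho^{-1/2},\\[2ex]\dfrac{\varepsilon\rho}{g^2},&0<g\le\varepsilon^3\rho^{3/2}.\end{cases}$$

**Remark 6.** In the first regime, contamination simply subtracts $\Delta_*$ from the gap. Closer to $\Delta_*$, the rate $g^{-2}$ overstates the cost, by a factor as large as order $1/(\varepsilon\rho)$. The hard distributions there use almost all of the sub-Gaussian constraint on one rare value, which the adversary masks. The rest of the distribution must then have small variance.

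**Theorem 7 (Unknown Gaps).** *Let $\delta\in(0,1)$. Consider any instance and any arm $i$ with $\Delta_i>\Delta_*$.*

*(i) With $\delta_j=\delta$, Algorithm 2 is FDR-$\delta$, and $\mathbb P(i\in\mathcal S_t)\ge1-\delta$ for all $t\ge4KB(\Delta_i,\delta)$.*

*(ii) With $\delta_j=\delta/(j(j+1))$, it satisfies $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$ on every instance, and $\mathbb P(i\in\mathcal S_t)\ge1-\delta$ for all*
$$t\ge CK\big(B(\Delta_i,\delta)+N(\Delta_i)\log\log(e^e+N(\Delta_i))\big).$$

By part (i), one algorithm attains the order in Theorem 3(ii) for all gaps simultaneously. Part (ii) also controls the FDR at data-dependent times.

## 4 Numerical Illustration

The table compares $\Delta_*$ with the gap required for (1). The entries are evaluated from the formulas, and no simulation is involved.

| $\varepsilon$ | $0.001$ | $0.01$ | $0.1$ | $1/7$ | $1/3$ |
|---|---|---|---|---|---|
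| $14\sqrt\varepsilon$ | $0.443$ | $1.40$ | $4.43$ | $5.29$ | not covered |
| $\Delta_*$ | $0.0074$ | $0.062$ | $0.514$ | $0.732$ | $2$ |

The sub-Gaussian experiments of Zhou and Liu use $\varepsilon=0.1$ and $\Delta=1$. This setting lies outside their theorems and is covered by Theorem 3, with $p\approx0.237$, $\gamma\approx0.113$ and $N\approx36$.

## 5 Extensions

**Finite Moments and Infinite Variance.** Fix $q>1$ and replace the sub-Gaussian condition by $\mathbb E_{X\sim\mathbb P_i}|X-\mu_i|^q\le1$. For $q<2$, Zhou and Liu construct a valid e-process in this setting. Define
$$L_q(p)=\big(p(1-p)^q+(1-p)p^q\big)^{-1/q},\qquad D_q(p)=2pL_q(p),\qquad D_q(0)=0.$$
The function $D_q$ is increasing, because $(2/D_q(p))^q=p^{1-q}(1-p)^q+1-p$. Also $D_q(1/2)=2$.

For $D_q(\eta)<\Delta\le2$, put $p=D_q^{-1}(\Delta)$, $\gamma=(1-\varepsilon)p-\varepsilon$ and
$$w=\min\{\gamma^{2/q},\gamma p^{2-q}\},\qquad N_q(\Delta)=\frac{p+w}{\gamma^2}.$$

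**Theorem 8.** *Let $\delta\le1/4$ and $1\le k\le(K+1)/2$. If $0<\Delta\le D_q(\eta)$, then $\tau_k^*(\Delta)=\infty$. If $D_q(\eta)<\Delta\le2$, then*
$$\tau_k^*(\Delta)\asymp KN_q(\Delta)\log(1/\delta),$$
*with constants depending only on $q$. The upper bound is attained by Algorithm 1 with modified $\psi$, $\theta$ and $I$, and it holds arm by arm as in Theorem 3(i).*

For $q\le2$ we have $w\le p$, so $N_q\asymp p/\gamma^2$. The proof is in Appendix C.

## 6 Conclusion

We have determined, up to absolute constants, the finite-sample minimax cost of bandit multiple testing with contaminated sub-Gaussian rewards. The cost has no $\log K$ factor and has the same order for fixed and history-dependent contamination. It can be attained without knowing the gaps. Our bounds are worst-case over the remaining arms, and we have not matched the leading constants. We also do not claim that the iterated logarithm in Theorem 7(ii) is optimal.

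## References

Anderson, T. W. 1960. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics*.

Berend, D.; and Kontorovich, A. 2013. On the concentration of the missing mass. *Electronic Communications in Probability*.

Castro, R. M. 2014. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*.

Diakonikolas, I.; Kamath, G.; Kane, D. M.; Li, J.; Moitra, A.; and Stewart, A. 2018. Robustly learning a Gaussian: Getting optimal error, efficiently. In *SODA*.

Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*.

Goldenshluger, A.; Juditsky, A.; and Nemirovski, A. 2015. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.

Haupt, J.; Castro, R. M.; and Nowak, R. 2011. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*.

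Huber, P. J. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics*.

Huber, P. J. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics*.

Jamieson, K.; and Jain, L. 2018. A bandit approach to multiple testing with false discovery control. In *NeurIPS*.

Kearns, M.; and Saul, L. 1998. Large deviation methods for approximate probabilistic inference. In *UAI*.

Le Cam, L. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lin, Z.; Ma, W.; Ren, Z.; and Wei, Y. 2026. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

Malloy, M. L.; and Nowak, R. D. 2014. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*.

Mukherjee, A.; Tajer, A.; Chen, P.-Y.; and Das, P. 2021. Mean-based best arm identification in stochastic bandits under reward contamination. In *NeurIPS*.

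Saha, A.; and Ramdas, A. 2024. Huber-robust likelihood ratio tests for composite nulls and alternatives. arXiv:2408.14015.

Saha, A.; and Ramdas, A. 2026. Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.

Vallinayagam, S.; Pensia, A.; and Jog, V. 2026. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

van Parys, B. P. G.; and Zwart, B. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Wang, H.; and Ramdas, A. 2023. Huber-robust confidence sequences. In *AISTATS*.

Wang, R.; and Ramdas, A. 2022. False discovery rate control with e-values. *Journal of the Royal Statistical Society, Series B*.

Xu, Z.; Wang, R.; and Ramdas, A. 2021. A unified framework for bandit multiple testing. In *NeurIPS*.

Zhou, Z.; and Liu, W. On the robustness of bandit multiple testing.

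## Appendix A: Proof of Proposition 2

We first record some elementary facts. Since $1-2p=\tanh(\ell/2)$,
$$L^2=\frac{2\ell}{\tanh(\ell/2)},\qquad\max\{4,2|\ell|\}\le L^2\le4+2|\ell|,\qquad p(1-p)L^2=\frac{\ell}{\sinh\ell}\le1.\tag{4}$$
Also $\lambda L=2\ell$ and $\lambda^2/2=(1-2p)\ell$.

**Step 1: shape of $\psi$.** The function $G$ is convex, has its minimum $-1$ at $-L$, and vanishes at $0$. It is therefore nondecreasing on $[-L,\infty)$, so $\psi$ is odd and nondecreasing.

Let $G_o$ and $G_e$ be the odd and even parts of $G$. Convexity gives $G_e\ge0$. On $[-L,L]$ we thus have $\psi\le\max\{G_o,-1\}\le G$. Since $G(y)\ge G([y]_L)$ for all $y$, it follows that $\psi\le G$ everywhere. If $\psi(y)>-1$, then $\psi(y)\le G_o([y]_L)$. Hence
$$G(y)-\psi(y)\ge G_e([y]_L)\,\mathbf 1\{\psi(y)>-1\}.\tag{5}$$

**Step 2: reduction.** Let $X$ be centered and $1$-sub-Gaussian, and put $Y=X-\Delta/2=X-pL$. Let $Z$ equal $\psi(Y)$ with probability $1-\varepsilon$, and $1$ otherwise. It suffices to prove that, for every such $X$,
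$$\mathbb Ee^{\theta Z}\le e^{-I}.\tag{6}$$
Indeed, for a null arm, shifting the clean reward up to mean zero and replacing a corrupted score by $1$ can only increase the score. So (6) gives the claim for $E_i$. If $\Delta_i\ge\Delta$, then $\Delta-R_t$ is a contaminated null reward. Since $\psi$ is odd, the claim for $F_i$ follows.

**Step 3: the mean.** Let $Y^\circ=-L\xi$ with $\xi\sim\mathrm{Bern}(p)$. Then $\mathbb EY=\mathbb EY^\circ$, and
$$\mathbb Ee^{-\lambda Y}\le e^{\lambda pL+\lambda^2/2}=e^{\ell}=1-p+pe^{2\ell}=\mathbb Ee^{-\lambda Y^\circ}.\tag{7}$$
For $p\ne1/2$, $G$ is an affine function plus a positive multiple of $e^{-\lambda y}$. Therefore $\mathbb EG(Y)\le\mathbb EG(Y^\circ)=-p$. For $p=1/2$, the same bound follows from $\operatorname{Var}Y\le1=\operatorname{Var}Y^\circ$.

Put $h=\mathbb E[G(Y)-\psi(Y)]\ge0$ and $h'=(1-\varepsilon)h$. We obtain
$$\mathbb EZ\le-\gamma-h'.\tag{8}$$

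Suppose $p>1/10$. Since $|Z|\le1$, convexity gives
$$\mathbb Ee^{\theta Z}\le\cosh\theta-\gamma\sinh\theta=\sqrt{1-\gamma^2}=e^{-V/(2N)}\le e^{-I},$$
where we used $V\ge p$. This proves (6) in that case. From now on, $p\le1/10$.

**Step 4: the second moment.** Put $r=e^{-2\ell}\ge p^2$ and $\Phi=\varphi(2\ell)=2\ell-1+r$. Since $2\ell>4$ and $0.8L\le\lambda\le L$,
$$\Phi\ge\tfrac34\lambda L\ge0.6L^2,\qquad\Phi\le L^2.$$
Direct computation gives
$$G_o(y)=\frac{\lambda y-r\sinh\lambda y}{\Phi},\qquad G_e(y)=\frac{r(\cosh\lambda y-1)}\Phi.$$
On $[0,L]$ we have $0\le G_o(y)\le\lambda y/\Phi$. Hence $\Phi|\psi(y)|\le\lambda|[y]_L|$ for every $y$. We use this bound three times.

First, (4) gives $p^2L^2\le1/9$, so
$$\mathbb E\psi(Y)^2\le\frac{16}{9L^2}(1+p^2L^2)\le\frac2{L^2}.\tag{9}$$

Second, Markov's inequality and (7) give
$$\mathbb P(\psi(Y)=-1)\le\mathbb P(-\lambda Y\ge\Phi)\le e^{\ell-\Phi}\le e^{1-\ell}\le4p.\tag{10}$$

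Third, let $U=\psi(Y)^2\mathbf 1\{\psi(Y)>-1\}$. The map $x\mapsto\cosh\sqrt x-1$ is convex. By (5) and Jensen's inequality,
$$\cosh\big(\Phi\sqrt{\mathbb EU}\big)-1\le\frac{\Phi h}{r}\le\frac{hL^2}{p^2}.$$
The inverse map $x\mapsto\operatorname{arcosh}^2(1+x)$ is increasing, concave and zero at zero. Therefore
$$\mathbb EU\le\frac3{L^4}\Big(1+\frac h\gamma\Big)\operatorname{arcosh}^2\Big(1+\frac{\gamma L^2}{p^2}\Big).\tag{11}$$

Use (9) if $a=L$, and (10) with (11) otherwise. In both cases,
$$\mathbb E\psi(Y)^2\le4V(1+h/\gamma).$$

**Step 5: the exponential moment.** Since $\varepsilon\le p\le V$, Step 4 gives $\mathbb EZ^2\le5V+4Vh'/\gamma$. We have $\theta=\gamma/(6V)\le1/6$, and $e^x\le1+x+0.6x^2$ for $|x|\le1/6$. With (8),
$$\mathbb Ee^{\theta Z}\le1-\theta(\gamma+h')+0.6\,\theta^2\Big(5V+\frac{4Vh'}\gamma\Big)\le1-\frac{\gamma^2}{12V}.$$
Finally, $\gamma\le1/10$ implies $\gamma^2\ge0.99\log\frac1{1-\gamma^2}$. This proves (6). ∎

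## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3(i)

**Number of pulls.** Sweep $n+1$ takes place only if $1\le|\mathcal C|<K\delta^{-2}e^{-2nI}$ after sweep $n$. So the total number $T$ of pulls satisfies
$$T\le K+K\int_0^\infty\min\{1,\delta^{-2}e^{-2xI}\}\,dx=K+\frac{K\log(e/\delta^2)}{2I}=KB(\Delta,\delta).$$

**False discoveries.** Suppose a nonempty set $\mathcal C$ is returned after sweep $n$. Every $i\in\mathcal C$ has $F_{i,T}<1/\delta$ and $E_{i,T}F_{i,T}=e^{2nI}$. Hence
$$E_{i,T}>\delta e^{2nI}\ge\frac K{\delta|\mathcal C|}.$$
As $T$ is a bounded stopping time, Proposition 2 gives $\mathbb EE_{i,T}\le1$ for null arms. Proposition 1 then gives $\mathbb E[\mathrm{FDP}(\mathcal C)]\le\delta$. No other nonempty set is ever reported.

**Power.** If $\Delta_i\ge\Delta$, Ville's inequality gives $\mathbb P(\sup_tF_{i,t}\ge1/\delta)\le\delta$. An arm that is never removed is returned. ∎

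Averaging over the positive arms proves the upper bound in Theorem 3(ii).

### B.2 Proof of the lower bound in Theorem 3(ii)

Let $Y$ be $1$-sub-Gaussian with mean $\Delta/2$, and let $z\in\mathbb R$. They define a *mirror pair* of arms:

- The positive arm has clean reward $\Delta/2+Y$ and corrupted reward $\Delta/2-z$.
- The null arm has clean reward $\Delta/2-Y$ and corrupted reward $\Delta/2+z$.

Let $J$ be the Kullback–Leibler divergence of the observed null law from the observed positive law. The next lemma is a standard change-of-measure argument (see Garivier, Ménard, and Stoltz 2019).

**Lemma 9.** *Let $\delta\le1/4$ and $k\le(K+1)/2$. For any mirror pair, $\tau_k^*(\Delta)\ge K/8$ and $\tau_k^*(\Delta)\ge cK\log(1/\delta)/J$. In particular, $\tau_k^*(\Delta)=\infty$ if $J=0$.*

*Proof.* Suppose an algorithm meets Definition 3 at time $\tau$. Draw a uniform set $H\subseteq[K]$ of size $k-1$, and then a uniform index $i\notin H$. Let $P_0$ and $P_1$ be the joint laws of $(H,i)$ and the history up to $\tau$, when the positive set is $H$ and $H\cup\{i\}$ respectively.

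There are at least $K/2$ arms outside $H$, and $|\mathcal S_\tau\cap\mathcal H_0|\le K\,\mathrm{FDP}(\mathcal S_\tau)$. Hence
$$P_0(i\in\mathcal S_\tau)\le2\delta,\qquad\mathbb E_0T_i(\tau)\le2\tau/K.$$
Under $P_1$, given the positive set, $i$ is uniform on that set and independent of the history. So $P_1(i\in\mathcal S_\tau)\ge1-\delta$.

The two laws agree until arm $i$ is pulled. Thus $1-3\delta\le2\tau/K$, which gives the first bound.

The chain rule and data processing give
$$\frac{2\tau J}K\ge\mathrm{KL}(P_0\|P_1)\ge\mathrm{kl}(2\delta,1-\delta),$$
where $\mathrm{kl}$ is the Bernoulli divergence. The ratio $\mathrm{kl}(2\delta,1-\delta)/\log(1/\delta)$ is positive and continuous on $(0,1/4]$, and it tends to $1$ at $0$. This gives the second bound. ∎

The next lemma measures how much noise can be added to the Kearns–Saul distribution after shrinking it slightly.

**Lemma 10.** *Let $0<\eta<1/2$ and $L_*=L(\eta)$, and suppose $\lambda_*=(1-2\eta)L_*\ge14$. Let $0<s\le1/2$ and $0<u\le1/4$ satisfy*
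$$\cosh(4\lambda_*u)-1\le\frac{s\lambda_*^2}{50\eta}.\tag{12}$$
*Let $\xi\sim\mathrm{Bern}(\eta)$, and let $\zeta$ be independent of $\xi$ and centered, with $|\zeta|\le2u$. Then*
$$X=(1-s)L_*(\xi-\eta)+(1-\xi)\zeta$$
*is centered and $1$-sub-Gaussian.*

*Proof.* Let $M(t)=\mathbb Ee^{tL_*(\xi-\eta)}$ and $\kappa=\log M$. Then $\kappa''(t)=L_*^2\pi_t(1-\pi_t)$, where
$$\pi_t=\frac{\eta e^{tL_*}}{1-\eta+\eta e^{tL_*}}.$$
This probability increases with $t$ and equals $1/2$ at $t=\lambda_*/2$. Therefore $\kappa(t)/t^2=\int_0^1(1-x)\kappa''(xt)\,dx$ is nondecreasing for $t\le\lambda_*/2$. Since $M(\lambda_*/2)\le2$,
$$\kappa(t)\le\frac{4\log2}{\lambda_*^2}\,t^2\le\frac{t^2}4\qquad(t\le\lambda_*/2).$$
Substitution gives $M(\lambda_*-t)=e^{\lambda_*^2/2-\lambda_*t}M(t)$. So $t^2/2-\kappa(t)$ is symmetric about $\lambda_*/2$, and
$$\kappa(t)\le\frac{t^2}2-\frac{(t-\lambda_*)^2}4\qquad(t\ge\lambda_*/2).$$
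We also have $M((1-s)t)\le M(t)^{1-s}$ and $1\le\mathbb Ee^{t\zeta}\le\cosh(2ut)$.

For $t\le\lambda_*/2$, these bounds give $\mathbb Ee^{tX}\le e^{t^2/4}\cosh(2ut)\le e^{t^2/2}$.

For $t>\lambda_*/2\ge7$, put $\omega=st^2/2+(t-\lambda_*)^2/8$. Then
$$\mathbb Ee^{tX}=M((1-s)t)+(1-\eta)e^{-t(1-s)\eta L_*}(\mathbb Ee^{t\zeta}-1)\le e^{t^2/2-\omega}+\cosh(2ut)-1.$$
Since $1-e^{-\omega}\ge\frac12\min\{1,\omega\}$, it suffices to show
$$\cosh(2ut)-1\le\tfrac12e^{t^2/2}\min\{1,\omega\}.\tag{13}$$

If $\omega\ge1/(8\lambda_*^2)$, the right side is at least $e^{t^2/2}/(64t^2)\ge e^t$, so (13) holds.

Otherwise $|t-\lambda_*|<1/\lambda_*$. Then $t\le2\lambda_*$, $t^2/2\ge\lambda_*^2/2-1$, and $1>\omega\ge s\lambda_*^2/4$. Moreover, $\ell(\eta)\ge\lambda_*^2/2\ge98$ and $\eta\le e^{-\ell(\eta)}$, so
$$e^{\lambda_*^2/2}=\frac{1-\eta}\eta\, e^{-2\eta\ell(\eta)}\ge\frac1{2\eta}.$$
The right side of (13) is thus at least $s\lambda_*^2/(16e\eta)$. As $16e<50$, (12) completes the proof. ∎

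We also need to compare $\gamma$ with $g=\Delta-\Delta_*$. By (4), on $(0,1/2]$ the function $L$ is decreasing and $D(p)^2/p$ is increasing. For $p\le1/2$ this gives $2\eta L\le\Delta_*\le\Delta\sqrt{\eta/p}\le L(p+\eta)$. Hence
$$L\gamma\le L(p-\eta)\le g\le2L(p-\eta)\le4L\gamma.\tag{14}$$

**Lemma 11.** *For every $\Delta>\Delta_*$, some mirror pair has $J\lesssim1/N(\Delta)$.*

*Proof.* Put $\Lambda=\log\frac1{1-\gamma^2}\ge\gamma^2$. It suffices to find one pair with $J\lesssim\Lambda/p$ and one with $J\lesssim\Lambda L^4/a^2$. We begin with two simple pairs.

- **(a)** Take $Y\sim\mathcal N(\Delta/2,1)$ and $z=0$. Then $J\le\Delta^2/2=2p^2L^2$.
- **(b)** Take $Y=L\xi$ with $\xi\sim\mathrm{Bern}(p)$, and $z=L$. The two observed laws put masses $\varepsilon+\gamma$ and $\varepsilon$ on the outer points, in opposite orders. So $J=\gamma\log(1+\gamma/\varepsilon)$, read as $\infty$ if $\varepsilon=0$.

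*The bound $\Lambda/p$.* First let $\gamma\le1/2$. If $\varepsilon\ge p/8$, pair (b) gives $J\le8\gamma^2/p$. If $\varepsilon<p/8$, then $\gamma\ge p-2\varepsilon\ge3p/4$, and so $p\le2/3$. Pair (a) and (4) then give $J\le6p\le11\gamma^2/p$.

Now let $\gamma>1/2$, so that $p>1/2$. Pair (b) gives $J\le\log(1/\varepsilon)$. Pair (a) and (4) give $J\lesssim\log\frac1{1-p}$. Since $1-\gamma\le3\max\{\varepsilon,1-p\}$, the better pair has $J\lesssim\log\frac3{1-\gamma}\lesssim\Lambda$.

*The bound $\Lambda L^4/a^2$.* Fix a small absolute constant $p_0$. If $a^2/L^4\le p$, or if $p>p_0$, this bound follows from the previous one, since $a^2/L^4\le1/4$. If $\eta\le p/2$, then $\gamma\ge p/4$, and pair (a) gives $J\le32\gamma^2L^2\le32\gamma^2L^4/a^2$.

There remains the case $p/2<\eta<p\le p_0$ with $a^2/L^4>p$. For $p_0$ small enough, $\lambda_*\ge14$ and $L/2\le\lambda_*\le2L$. Set
$$s=\frac{p-\eta}p,\qquad u=\frac a{120L},\qquad m=\frac\Delta2-(1-s)\eta L_*=\frac{g+s\Delta_*}2.$$
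Then $\gamma/p\le s\le1/2$ and $u\le1/120$. By (14) and $\Delta_*\le2pL$, we have $0<m\le4\gamma L$. For small $p_0$, therefore,
$$x:=\frac mu\le\frac{480\gamma L^2}a\le480\sqrt p\le\frac12.$$
Condition (12) holds, because
$$\cosh(4\lambda_*u)-1\le\cosh\frac a{15}-1\le\frac{\cosh a-1}{225}\le\frac{\gamma L^2}{225p^2}\le\frac{s\lambda_*^2}{50\eta}.$$
This permits a third pair.

- **(c)** Choose a centered $\zeta$ with $m+\zeta\in\{-u,u\}$. Take $Y=\Delta/2+X$ with $X$ as in Lemma 10, and $z=m+(1-s)L_*$.

Here $Y=z$ with probability $\eta$. Otherwise $Y=\pm u$ with probabilities $(1\pm x)/2$. Since $(1-\varepsilon)\eta=\varepsilon$, both observed laws put mass $\varepsilon$ on each of $\Delta/2\pm z$. They differ only at $\Delta/2\pm u$, so
$$J\le x\log\frac{1+x}{1-x}\le4x^2\lesssim\frac{\gamma^2L^4}{a^2}.\qquad∎$$

Lemmas 9 and 11 prove the lower bound for $\Delta>\Delta_*$.

If $\varepsilon>0$, pair (b) with $p=\eta$ has gap $\Delta_*$ and identical observed laws. Lemma 9 gives $\tau_k^*(\Delta_*)=\infty$, and hence the same for all smaller gaps. ∎

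### B.3 Proof of the bound in Remark 4

Here $49\varepsilon=p^2L^2\le p/(1-p)$ by (4). Since $\varepsilon\le1/7$, this gives $1/p\le8/(49\varepsilon)$. Therefore $\gamma/p=1-\varepsilon-\varepsilon/p\ge34/49$, and in particular $\Delta>\Delta_*$. It follows that
$$N\le\frac{p+L^{-2}}{\gamma^2}=\frac{p^2}{\gamma^2}\Big(\frac1p+\frac1{49\varepsilon}\Big)\le\frac{441}{1156\,\varepsilon}<\frac{0.4}\varepsilon.\qquad∎$$

### B.4 Proof of Corollary 5

Since $\Delta_*<1$, we have $\Delta<2$ and $p<1/2$. By (4), $L^2\asymp\log(1/p)$ and $pL^2\le2$. By (14), $g^2N\asymp pL^2+a^2/L^2$. We claim that
$$g^2N\asymp\varepsilon\rho+\min\Big\{1,\ \frac1\rho\operatorname{arcosh}^2\Big(1+\frac{g\sqrt\rho}{\varepsilon^2}\Big)\Big\}.\tag{15}$$

If $p\le2\eta$, then $p\asymp\varepsilon$, $L^2\asymp\rho$ and $\gamma L^2/p^2\asymp g\sqrt\rho/\varepsilon^2$. Concavity of $\operatorname{arcosh}^2(1+x)$ gives (15).

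If $p>2\eta$, then $\gamma\asymp p$, so $a\asymp L$ and $g^2N\asymp1$. Also $g\ge D(2\eta)-D(\eta)\gtrsim\varepsilon\sqrt\rho$ by (14). The right side of (15) is then of order $1$ as well.

Finally, $\operatorname{arcosh}^2(1+x)$ has order $x$ for $x\le1$ and order $\log^2(1+x)$ for $x\ge1$. Substituting $x=g\sqrt\rho/\varepsilon^2$ into (15) gives the four cases. Since $N\gtrsim1$ here, the additive term $K$ in Theorem 3 is absorbed. ∎

### B.5 Proof of Theorem 7

Apply Theorem 3(i) conditionally on the history before stage $j$. The run fits within $2^jK$ rounds, and its output has expected FDP at most $\delta_j$. If $B(\Delta_i,\delta_j)\le2^j$, then $\Delta^{(j)}\le\Delta_i$. In that case the output contains $i$ with probability at least $1-\delta_j\ge1-\delta$.

(i) The index of the last completed stage is a deterministic function of $t$, which gives FDR-$\delta$. The condition $B(\Delta_i,\delta)\le2^j$ holds for all $j\ge j_0=\lceil\log_2B(\Delta_i,\delta)\rceil$. Stage $j_0$ ends before round $2^{j_0+1}K\le4KB(\Delta_i,\delta)$.

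(ii) The supremum of the FDP is at most the sum over stages, and $\sum_j\delta_j=\delta$. Writing $N_i=N(\Delta_i)$, we have
$$B(\Delta_i,\delta_j)=B(\Delta_i,\delta)+20N_i\log(j(j+1)).$$
The first term is at most $2^{j-1}$ once $2^j\ge2B(\Delta_i,\delta)$.

For the second term, fix a large absolute constant $C_0$. If $j\ge C_0+2\log_2(1+N_i)$, the term is at most $2^{j-1}$. For smaller $j$, we have $\log(j(j+1))\lesssim\log\log(e^e+N_i)$. So the second term is at most $2^{j-1}$ whenever $2^j\ge CN_i\log\log(e^e+N_i)$. Summing the stage lengths finishes the proof. ∎

## Appendix C: Proof of Theorem 8

In this appendix, constants may depend on $q$. The variable $L_q(p)(\xi-p)$, with $\xi\sim\mathrm{Bern}(p)$, has $q$-th absolute moment $1$. So pair (b) remains available with $L_q$ in place of $L$. At $p=\eta$ it proves the impossibility claim, by Lemma 9.

Now let $\eta<p\le1/2$ and $L=L_q(p)$. Then $2^{-q}p\le L^{-q}\le2p$.

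**Upper bound.** Put $f(x)=|x+p|^q$ and
$$\Phi=f(0)-f(-1)-f'(-1)=p^q-(1-p)^q+q(1-p)^{q-1}\in[(q-1)2^{1-q},\,q].$$
Define $\psi$ as in (3), now from
$$G(y)=\frac{f(y/L)-f(-1)-f'(-1)(y/L+1)}{\Phi}-1.$$
This function is convex, has its minimum $-1$ at $-L$, and vanishes at $0$. Steps 1 and 2 of Appendix A therefore apply, with $X$ centered and $\mathbb E|X|^q\le1$. Moreover,
$$\mathbb Ef(Y/L)\le L^{-q}=\mathbb Ef(Y^\circ/L),$$
so (8) holds too.

On $[-L,L]$, the function $G$ is $C/L$-Lipschitz. Thus $|\psi(y)|\lesssim|[y]_L|/L$, and
$$\mathbb E|\psi(Y)|^q\lesssim L^{-q}+p^q\lesssim p.$$
For $q\le2$, this gives $\mathbb E\psi(Y)^2\lesssim p$.

For $q>2$, it gives $\mathbb P(\psi(Y)=-1)\lesssim p$. In addition,
$$\Phi G_e(Lx)=\frac{|p+x|^q+|p-x|^q}2-p^q\ge(p^2+x^2)^{q/2}-p^q\ge\max\{|x|^q,\,p^{q-2}x^2\}.$$
By (5) and Jensen's inequality, $\mathbb EU\lesssim\min\{h^{2/q},hp^{2-q}\}\le w(1+h/\gamma)$.

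In both cases, $\mathbb E\psi(Y)^2\lesssim(p+w)(1+h/\gamma)$. Repeat Step 5 with $\theta=c\gamma/(p+w)$ for a small constant $c$. This proves (6) with $I=c'/N_q$ for some $c'>0$. Appendix B.1 then applies unchanged. Since $N_q\ge1$, it gives the stated budget.

**Lower bound.** By Lemma 9, it suffices to find mirror pairs in the moment class with $J\lesssim\gamma^2/p$ and with $J\lesssim\gamma^2/w$. Let $p_0$ be a small constant depending on $q$.

*Case $\eta\le p/2$.* Here $\gamma\asymp p$. Pair (a), with a small constant variance, lies in the class and gives
$$J\lesssim\Delta^2\asymp p^{2-2/q}\lesssim\gamma^2/w.$$
It also gives $J\lesssim p\asymp\gamma^2/p$ if $q\ge2$ or $p>p_0$.

Otherwise, take $z=0$, and let $Y$ take the values $L/b$, $-L/b$ and $0$ with probabilities $2bp$, $bp$ and $1-3bp$. Its mean is $pL=\Delta/2$. Its $q$-th absolute central moment is at most $2^q\mathbb E|Y|^q\le3\cdot4^qb^{1-q}$. Choose the constant $b$ to make this at most $1$, and take $p_0\le1/(3b)$. This pair has $J\le bp\log2\lesssim\gamma^2/p$.

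*Case $\eta>p/2$.* Here $\varepsilon>p/4$, so pair (b) gives $J\le4\gamma^2/p$. This suffices unless $w>p$ and $p\le p_0$, which we now assume. Then $q>2$. Also $L_*:=L_q(\eta)\ge L$, because $L_q$ is decreasing near $0$.

Use pair (c), with $s$ and $m$ given by the same formulas and with $u=c_1L\sqrt w$ for a small constant $c_1\le1$. As before, $s\ge\gamma/p$ and $0<m\le4\gamma L$. Once $c_1$ is fixed, a small enough $p_0$ gives
$$x=\frac mu\le\frac{4\gamma}{c_1\sqrt w}\le\frac{4\sqrt p}{c_1}\le\frac12.$$

It remains to check the moment condition. Put $d=(1-s)\eta L_*\le pL$. Since $\zeta$ is centered and $|\zeta|\le2u$, Taylor's theorem gives
$$\mathbb E|X|^q=(1-s)^q+(1-\eta)\big(\mathbb E|\zeta-d|^q-d^q\big)\le1-s+C\big(u^2(pL)^{q-2}+u^q\big).$$
By the definition of $w$, the last term is at most $2Cc_1^2L^q\gamma\le C'c_1^2\gamma/p$. This is at most $s$ when $c_1$ is small. The pair therefore lies in the class, and $J\le4x^2\lesssim\gamma^2/w$. ∎
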